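\documentclass[aps,pra,amssymb,amsmath]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}

\title{The Limits of Comparative Statics: Local Testability of Profit Maximization from Aggregate Data Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparative statics is meant to extract the refutable content of an optimization hypothesis. We ask whether it extracts all of that content, and whether any general method can. The setting is a profit maximizing firm whose plants have unknown technologies and pay known, plant-specific input prices that depend on a parameter vector. Only the total purchases of the firm are observed. When the prices of each plant are injective affine functions of the parameters, finitely many differential conditions characterize local rationalizability by regular technologies, and an algorithm decides whether they restrict anything. When prices are quadratic, both conclusions fail. From any Diophantine equation we construct a model that places no restriction on the derivatives, of any order, of a positive demand function. If the equation has no integer solution, every smooth positive demand function is locally rationalizable. If it has one, a generic smooth demand function, in the sense of Baire, is refuted by finitely many observations in every open set, whatever the technologies. Hence no algorithm decides whether a model of this kind has any refutable local implication, even for certain fixed numbers of plants, inputs and parameters. An explicit firm with three plants, four inputs and three parameters is shown to have refutable content but no comparative statics. The undecidability extends to the aggregate expenditure of homothetic consumers who face different prices.
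\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{R\'esum\'e of Completeness Results}

Samuelson (1947) asked economic theory for propositions that observations could contradict, and he looked for them among the derivatives of decisions with respect to parameters. Silberberg (1974) and Hatta (1980) made the search systematic. Partovi and Caputo (2013) then produced a constraint-free semidefinite matrix for every differentiable optimization problem, together with a universal matrix from which their other comparative statics matrices can be derived. Their method is complete in this sense. They leave integrability aside, and with it two larger questions. Does comparative statics capture everything that an optimization hypothesis implies about observed behavior, at least locally? And is there a general procedure, of any kind, for finding out whether the hypothesis implies anything?

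The classical evidence on the first question is encouraging. Hurwicz and Uzawa (1971) showed that, under regularity assumptions, the Slutsky conditions exhaust the theory of the individual consumer. Epstein (1981) carried integrability theory to a wider class of optimization models. When only a sum of individual decisions is observed, the problem becomes one of solving a system of partial differential equations. By this route Chiappori and Ekeland (1999) proved that an analytic function obeying Walras' law is locally the market demand of as many consumers as there are goods, and Ekeland and Djitt\'e (2006) treated smaller groups. Analyticity enters this literature through the Cartan-K\"ahler theorem. It has been known since Lewy (1957) that an equation can be solvable for all analytic data and unsolvable for most smooth data. However, we know of no published optimization model in which this gap has been shown to occur.

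A second tradition dispenses with derivatives. Afriat (1967) for the consumer, and Hanoch and Rothschild (1972) for the producer, tested optimization by linear inequalities on finite data. Brown and Matzkin (1996) used the elimination theory of Tarski (1951) to remove unobserved individual quantities from such inequalities. This gives an algorithm for each fixed number of observations. It does not say what the hypothesis implies when that number is unrestricted.

The mathematical sources of the present work are as follows. Our way of proving that an equation has no solution is that of H\"ormander (1960). Folland and Stein (1974) and Corwin and Rothschild (1981) showed how the spectrum of the harmonic oscillator governs equations on the Heisenberg group, and M\"uller and Ricci (1992) found conditions of Diophantine approximation in that setting. The substitution of oscillators into a Diophantine polynomial appears, for a different purpose, in Kieu (2003). Adler (1969) and Denef and Lipshitz (1984) proved undecidability theorems for the existence of analytic and power series solutions. In the models constructed below such solutions always exist, and the undecidable question is a different one.

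\subsection{Restrictions That No Derivative Reveals}

We answer both questions in the negative, within an ordinary class of models. A competitive firm runs several plants, which may pay different prices for the same input because of taxes or transport charges. The prices are known functions of some parameters. The observer sees how much of each input the firm buys, but not how it is divided among the plants.

Our principal result, Theorem 1, assigns such a model, with quadratic prices, to every Diophantine equation. None of these models has any comparative statics, since every Taylor series with a positive constant term arises from well-behaved technologies. They nevertheless divide into two opposite classes. If the equation has no solution, all smooth positive behavior is locally consistent with profit maximization. If it has a solution, generic smooth behavior contradicts profit maximization in every open set of parameters, and finitely many observations suffice to show it. Since Hilbert's tenth problem is unsolvable, no algorithm can tell the two classes apart. Theorem 2 shows that degree two is the least at which this can happen, among models in which the prices of each plant have an injective Jacobian.

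Nothing here contradicts the theorems of Partovi and Caputo. Their matrix is what guarantees, in Lemma 2, that a proposed division of inputs is optimal for each plant. The difficulty lies in knowing whether a suitable division exists.

In \S IIA we eliminate the unobserved quantities by a form of compensated differentiation. In \S IIB we attach a differential operator to each Diophantine equation, and in \S IIC we build a firm around that operator and obtain Theorem 1. Affine prices are treated in \S IID, and two applications follow in \S III. Each numbered result is stated at the end of the argument that proves it.

\section{DEVELOPMENT OF THE MAIN RESULTS}

\subsection{Geometry of Joint Compensation}

A firm operates $H$ plants and buys $M$ inputs. Plant $h$ uses the inputs in a list $I_h$, and every input is on some list. Vectors indexed by $I_h$ are padded with zeros when they are added to one another. The parameter vector $\ba$ ranges over the open unit ball $\cP$ of $\R^N$. Plant $h$ pays the prices $\bw^h(\ba)\in\R^{I_h}$, which are polynomials in $\ba$ and are positive on the closed ball. With output as numeraire, the firm solves
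\begin{equation}
\max_{\bx,\ \bx^h\ge 0}\ \sum_h\big[F_h(\bx^h)-\bw^h(\ba)\cdot\bx^h\big]\quad s.t.\quad \bx-\sum_h\bx^h=0. \label{firm}
\end{equation}
A \textit{model} consists of the lists and the price polynomials. The technologies $F_h:\R_+^{I_h}\to\R$ are unknown, and only the total $\bx(\ba)$ is observed. We assume throughout that each Jacobian $\sW_h(\ba)=D\bw^h(\ba)$ is injective. A dagger denotes transposition, $\one$ is a vector of ones, and smooth means infinitely differentiable.

Let $\cX$ be the set of smooth functions from the closed unit ball to $\R^M_{++}$, with the topology of uniform convergence of each derivative. It is an open subset of a complete metrizable vector space, so Baire's theorem applies to it. We write $\|\bx\|$ for the supremum norm.

A function $\bx$ is \textit{rationalizable} on a set $B\subset\cP$ if there are technologies for which $\bx(\ba)$ is an optimal total in (\ref{firm}) at every $\ba\in B$. No condition is placed on these technologies. The members of $\cX$ that are rationalizable on $B$ form the set $\cR(B)$. A function is \textit{regularly rationalizable} near $\ba_0$ if it is rationalized on a neighborhood of $\ba_0$ by concave, increasing technologies, with each plant choosing a strictly positive bundle near which its technology is smooth and has a negative definite Hessian. This is the usual setting of comparative statics.

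We say that $\bx$ \textit{passes every differential test} at $\ba_0$ if it has the same Taylor series there as some function that is regularly rationalizable near $\ba_0$. Such a function obeys every relation among derivatives at $\ba_0$, of any order, that holds for all regular technologies. Comparative statics is \textit{complete} for a model if every $\bx\in\cX$ that passes every differential test at every point is regularly rationalizable near every point. The model is \textit{void} if every $\bx\in\cX$ is regularly rationalizable near every point, so that it has no refutable local implication for smooth positive data.

Our first task is to remove the unobserved bundles. If $V_h(\ba)$ is the profit of plant $h$, the envelope property and the constraint give
\begin{equation}
\nabla V_h=-\sW_h^\dag\bx^h\quad\text{for every }h,\qquad \sum_h\bx^h=\bx. \label{env}
\end{equation}
Partovi and Caputo remove constraints by differentiating along suitable directions in parameter space. We adapt this idea by choosing one direction for each plant. A family $(\bt^h)$ of vectors in $\R^N$ is a \textit{joint direction} at $\ba$ if there is a vector $\bc\in\R^M$ whose restriction to $I_h$ equals $\sW_h\bt^h$ for every $h$. In words, if each plant moves along its own direction, all users of an input see its price change by the same amount. We assume that the space of joint directions has constant dimension, as it does in every model used below. Multiplying the first relation in (\ref{env}) by $\bt^h$ and summing gives
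\begin{equation}
\sum_h\bt^h\cdot\nabla V_h=-\bc\cdot\bx\qquad\text{for every joint direction.} \label{joint}
\end{equation}

No information is lost in this step. Let $\Lambda(\ba)$ be the linear map that sends $((\bt^h),\bc)$ to the family $(\sW_h\bt^h-\bc|_{I_h})$. Then (\ref{env}) says that $\Lambda^\dag$ sends $(\bx^h)$ to $-((\nabla V_h),\bx)$, while (\ref{joint}) says that the latter vector is orthogonal to the kernel of $\Lambda$. Thus (\ref{joint}) is exactly the condition for (\ref{env}) to be solvable for the $\bx^h$. Since $\Lambda$ has constant rank, the solution of least norm is a linear function of $((\nabla V_h),\bx)$ with coefficients smooth in $\ba$. This proves

\textbf{Lemma 1.} \textit{Smooth functions $V_h$ and $\bx$ satisfy (\ref{joint}) if and only if they satisfy (\ref{env}) with some smooth functions $\bx^h$ of unrestricted sign. These can be chosen to vanish wherever $\bx$ and all the $\nabla V_h$ vanish.}

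Next we recover technologies from a smooth solution of (\ref{env}). The comparative statics matrix of plant $h$, in the form given by Corollary A of Partovi and Caputo, is
\[
\Omega^h=-\sW_h^\dag D\bx^h .
\]
Differentiating (\ref{env}) shows that it is symmetric. Suppose that $\Omega^h(\ba_0)$ is positive definite and $\bx^h(\ba_0)$ is strictly positive. Choose orthonormal coordinates $(\bw',\bw'')$ in the price space of the plant, centered at $\bw^h(\ba_0)$, in which the image of a neighborhood of $\ba_0$ is a graph $\bw''=\mathbf{g}(\bw')$ with $\mathbf{g}(0)=0$ and $D\mathbf{g}(0)=0$. Use $\bw'$ as the parameter, which changes $\Omega^h$ by a congruence, and split $\bx^h=(\bx',\bx'')$ accordingly. Define
\[
\pi(\bw',\bw'')=V_h(\bw')-\bx''(\bw')\cdot[\bw''-\mathbf{g}(\bw')]+C\,|\bw''-\mathbf{g}(\bw')|^2 .
\]
By (\ref{env}), $\nabla\pi=-\bx^h$ on the graph. At the origin the Hessian of $\pi$ has diagonal blocks $\Omega^h$ and $2C\,\mathsf{I}$, and its off-diagonal block does not depend on $C$. For large $C$ it is therefore positive definite on a small closed ball $K$ of positive prices around $\bw^h(\ba_0)$.

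Returning to the original price coordinates, put
\[
F_h(\bz)=\min_{\bw\in K}\,[\pi(\bw)+\bw\cdot\bz].
\]
This function is concave and increasing. For $\bw$ inside $K$ we have $F_h(\bz)-\bw\cdot\bz\le\pi(\bw)$, with equality at $\bz=-\nabla\pi(\bw)$ by the convexity of $\pi$. Hence $\bx^h(\ba)$ is optimal for $\ba$ near $\ba_0$. Near $\bx^h(\ba_0)$ the function $F_h$ is a Legendre transform of $\pi$, so it is smooth with Hessian $-(D^2\pi)^{-1}$, as required.

In some models the two positivity requirements can always be met. Call a model \textit{balanced} if $\sum_h\bt^h=0$ for every joint direction. Suppose that the model is balanced, that $\bx(\ba_0)$ is strictly positive, and that (\ref{joint}) has a smooth solution near $\ba_0$. Take the $\bx^h$ of Lemma 1. Add to them constant vectors $\mathbf{d}^h$ with zero sum, chosen to make every $\bx^h(\ba_0)$ strictly positive, and subtract $\mathbf{d}^h\cdot\bw^h$ from $V_h$. This preserves (\ref{env}).

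Because the model is balanced, the functions $V_h=|\ba-\ba_0|^2/2$ solve (\ref{joint}) with $\bx=0$. Lemma 1 therefore supplies smooth $\bz^h$ with
\[
\sum_h\bz^h=0,\qquad -\sW_h^\dag\bz^h=\ba-\ba_0,\qquad \bz^h(\ba_0)=0 .
\]
Adding $C\bz^h$ to $\bx^h$ and $C|\ba-\ba_0|^2/2$ to $V_h$ preserves (\ref{env}) and the value $\bx^h(\ba_0)$. It adds $C\,\mathsf{I}$ to $\Omega^h(\ba_0)$, which becomes positive definite for large $C$. We have established

\textbf{Lemma 2.} \textit{A smooth function $\bx$ with $\bx(\ba_0)$ strictly positive is regularly rationalizable near $\ba_0$ in either of the following cases:}

(i) \textit{Eqs.~(\ref{env}) have a smooth solution near $\ba_0$ with every $\bx^h(\ba_0)$ strictly positive and every $\Omega^h(\ba_0)$ positive definite.}

(ii) \textit{The model is balanced and Eqs.~(\ref{joint}) have a smooth solution near $\ba_0$.}

Finally we consider arbitrary technologies, by an argument of Afriat's type. If $\bx\in\cR(B)$, the chosen bundles and the profits satisfy
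\begin{equation}
\bx^h(\ba)\ge0,\qquad \sum_h\bx^h(\ba)=\bx(\ba),\qquad
V_h(\ba')-V_h(\ba)+\bx^h(\ba)\cdot[\bw^h(\ba')-\bw^h(\ba)]\ge0 \label{afriat}
\end{equation}
for all $\ba,\ba'\in B$. In any solution of (\ref{afriat}) the bundles are bounded by $\bx$. Hence $|V_h(\ba')-V_h(\ba)|\le C\|\bx\|\,|\ba'-\ba|$, where $C$ depends only on the model. Conversely, given a solution of (\ref{afriat}), the technologies
\[
F_h(\bz)=\inf_{\ba'\in B}\,[V_h(\ba')+\bw^h(\ba')\cdot\bz]
\]
are finite and satisfy $F_h(\bz)-\bw^h(\ba)\cdot\bz\le V_h(\ba)$, with equality at $\bz=\bx^h(\ba)$. So (\ref{afriat}) characterizes $\cR(B)$.

Normalize the $V_h$ to vanish at one fixed point of $B$. Every unknown in (\ref{afriat}) is then confined to a compact interval. By Tychonoff's theorem, the system is solvable on $B$ as soon as it is solvable on every finite subset containing that point. On a finite set, solvability is preserved under limits of $\bx$, by passing to a convergent subsequence of solutions.

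If $B$ is open, the Lipschitz functions $V_h$ are differentiable almost everywhere. At a point $\ba$ of differentiability, the last expression in (\ref{afriat}) is minimized at $\ba'=\ba$, which gives (\ref{env}) and hence (\ref{joint}). In summary, we have

\textbf{Lemma 3.} \textit{A function $\bx\in\cX$ is rationalizable on $B$ if and only if (\ref{afriat}) is solvable on $B$, and if and only if it is rationalizable on every finite subset of $B$. The set $\cR(B)$ is closed in $\cX$. If $B$ is an open ball and $\bx\in\cR(B)$, then (\ref{joint}) holds almost everywhere on $B$ for some Lipschitz functions with $|V_h|\le C\|\bx\|$, where $C$ depends only on the model.}

\subsection{An Operator for Each Diophantine Equation}

Let $\by=(\bu,\bv,\tau)\in\R^n\times\R^n\times\R$, and consider the vector fields of the Heisenberg group,
\[
X_j=\frac{\partial}{\partial u_j},\qquad Y_j=\frac{\partial}{\partial v_j}+u_j\frac{\partial}{\partial\tau},\qquad T=\frac{\partial}{\partial\tau}.
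\]
They commute with one another, except that $X_jY_j-Y_jX_j=T$. They are invariant under the maps
\begin{equation}
(\bu,\bv,\tau)\mapsto(\bu+\bu_0,\ \bv+\bv_0,\ \tau+\tau_0+\bu_0\cdot\bv), \label{group}
\end{equation}
which can carry any point to any other. The operators $L_j=-X_j^2-Y_j^2$ and $T^2$ commute, and each is its own formal transpose.

Let $q$ be a nonzero polynomial in $n\ge1$ variables with integer coefficients, and put
\[
R(\xi_1,\ldots,\xi_n)=\prod_{\epsilon\in\{-1,1\}^n}q\Big(\frac{\epsilon_1\xi_1-1}{2},\ldots,\frac{\epsilon_n\xi_n-1}{2}\Big)=\sum_\gamma R_\gamma\,\xi^\gamma .
\]
This is a nonzero polynomial with rational coefficients, even in each variable. Let $\bk$ be a vector of nonnegative integers. At $\xi=2\bk+\one$ the $j$th argument of $q$ is $k_j$ or $-k_j-1$. Thus $R(2\bk+\one)$ is an integer, and it vanishes for some $\bk$ if and only if $q$ has a zero in $\mathbb{Z}^n$. Choose an even number $d\ge2$ that is at least the degree of $R$, and define the real differential operator
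\begin{equation}
\cA=\sum_\gamma R_\gamma\,L_1^{\gamma_1}\cdots L_n^{\gamma_n}\,(-T^2)^{(d-|\gamma|)/2}. \label{A}
\end{equation}
It is its own formal transpose. We study the equation $\cA G=\phi$ for functions on $\R^N$, whose coordinates consist of $\by$ and some further variables $\by'$ on which $\cA$ does not act.

Let $h_0,h_1,\ldots$ be the normalized Hermite functions. They form an orthonormal basis of $L^2(\R)$ and satisfy $-h_l''+\xi^2h_l=(2l+1)h_l$. For a nonzero integer $\lambda$ and integer vectors $\alpha$ and $\beta$, set
\[
E_{\bk\lambda\alpha\beta}=e^{i(\lambda\tau+\alpha\cdot\bv+\beta\cdot\by')}\prod_{j=1}^n|\lambda|^{1/4}\,h_{k_j}\big(|\lambda|^{1/2}(u_j+\alpha_j/\lambda)\big).
\]
On this function $L_j$ acts as $-\partial^2/\partial u_j^2+(\alpha_j+\lambda u_j)^2$, with eigenvalue $|\lambda|(2k_j+1)$. Therefore
\begin{equation}
\cA E_{\bk\lambda\alpha\beta}=|\lambda|^d\,R(2\bk+\one)\,E_{\bk\lambda\alpha\beta}. \label{eigen}
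\end{equation}

Since $R$ is nonzero, some of these eigenvalues are nonzero, and so is $\cA$. By invariance under (\ref{group}), its principal part vanishes at no point. Hence a noncharacteristic hyperplane passes through every point $\ba_0$. The Cauchy-Kovalevskaya theorem then solves $\cA G=\phi$ near $\ba_0$ whenever $\phi$ is analytic there. If $\phi$ is only smooth, the same recursion on Taylor coefficients gives a formal power series solution. By Borel's lemma this is the Taylor series of a smooth function $G$, and $\cA G-\phi$ vanishes to infinite order at $\ba_0$.

Suppose now that $q$ has no integer zero, and let $\phi$ be smooth. Without changing it near the closed unit ball, cut it off so that its support lies in the cube $(-3/2,3/2)^N$. Extend it to have period $2\pi$ in the components of $\bv$ and $\by'$, and to change sign when $\tau$ increases by $\pi$. Only odd frequencies $\lambda$ then occur, so $\phi$ has an orthogonal expansion in the functions $E_{\bk\lambda\alpha\beta}$, all of which have the same norm.

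The operators $L_j$, and differentiation in $\tau$, $\bv$ and $\by'$, preserve the class of smooth periodic functions with bounded support in $\bu$. Apply Bessel's inequality to the images of $\phi$ under powers of these operators. It follows that the coefficients of $\phi$ decay faster than any power of $|\bk|+|\lambda|+|\alpha|+|\beta|$. Each derivative of $E_{\bk\lambda\alpha\beta}$ is bounded by a polynomial in the same quantity, because $|h_l|\le1$ and $\sqrt2\,h_l'=\sqrt{l}\,h_{l-1}-\sqrt{l+1}\,h_{l+1}$. The eigenvalues in (\ref{eigen}) are nonzero integers. Dividing each coefficient by its eigenvalue therefore gives a series that converges uniformly with all its derivatives. Its real part is a smooth solution of $\cA G=\phi$.

Suppose instead that $R(2\bk+\one)=0$ for some $\bk$. Introduce
\begin{equation}
z_j=u_j+iv_j,\qquad \zeta=\tau-\tfrac12\,\bu\cdot\bv+\tfrac{i}{4}|z|^2,\qquad A_j=X_j-iY_j . \label{cr}
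\end{equation}
Direct calculation gives
\[
A_j\zeta=0,\qquad \bar A_j\zeta=iz_j,\qquad A_jz_l=2\delta_{jl},\qquad \bar A_jz_l=0,\qquad L_j=-\bar A_jA_j-iT .
\]
Writing $z^{\bk}=z_1^{k_1}\cdots z_n^{k_n}$, we obtain for every entire function $g$
\[
L_j[z^{\bk}g(\zeta)]=-i(2k_j+1)\,z^{\bk}g'(\zeta),\qquad -T^2[z^{\bk}g(\zeta)]=(-i)^2z^{\bk}g''(\zeta).
\]
Consequently $\cA[z^{\bk}g(\zeta)]=(-i)^dR(2\bk+\one)\,z^{\bk}g^{(d)}(\zeta)=0$.

Now let $\varphi=i\zeta-\zeta^2$. Its real part is
\[
-\tfrac14|z|^2-(\tau-\tfrac12\,\bu\cdot\bv)^2+\tfrac1{16}|z|^4,
\]
which lies between two negative multiples of $|\by|^2$ in a neighborhood of the origin. Take a smooth real cutoff $\chi$, equal to one near the origin and with arbitrarily small support in that neighborhood. For real $\lambda\ge1$ define
\[
\psi_\lambda(\by)=\chi(\by)\,z^{\bk}e^{\lambda\varphi(\by)} .
\]
The function $\cA\psi_\lambda$ vanishes in a fixed neighborhood of the origin, and on the rest of the support of $\chi$ the real part of $\varphi$ is bounded above by a negative constant. This gives the first of the estimates
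\begin{equation}
\sup|\cA\psi_\lambda|\le Ce^{-\delta\lambda},\qquad
\int|\psi_\lambda|^2d\by\ge C^{-1}\lambda^{-p},\qquad
\sup|\partial^\gamma\psi_\lambda|\le C_\gamma\lambda^{|\gamma|}, \label{packet}
\end{equation}
with $\delta>0$. The second follows from the substitution $\by\to\by/\sqrt\lambda$, with $p=k_1+\cdots+k_n+n+\frac12$. The third holds for every multi-index $\gamma$ because $\mathrm{Re}\,\varphi\le0$ on the support. The maps (\ref{group}) move the construction to any point. We have thus proved

\textbf{Lemma 4.} \textit{The operator (\ref{A}) has the following properties.}

(i) \textit{For every smooth $\phi$ and every point $\ba_0$ there is a smooth $G$ such that $\cA G-\phi$ vanishes to infinite order at $\ba_0$. If $\phi$ is analytic near $\ba_0$, one can make $\cA G=\phi$ near $\ba_0$.}

(ii) \textit{If $q$ has no integer zero, then for every smooth $\phi$ the equation $\cA G=\phi$ has a smooth solution near the closed unit ball.}

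(iii) \textit{If $q$ has an integer zero, then every open ball in $\by$-space contains a compact set supporting smooth functions $\psi_\lambda$, $\lambda\ge1$, that satisfy (\ref{packet}).}

\subsection{The Main Theorem}

We now construct a balanced model whose equations (\ref{joint}) reduce to $\cA G=\phi$. The first step is to express $\cA$ through first derivatives. Relabel the fields $X_j$ and $Y_j$ as $Z_1,\ldots,Z_{2n}$. For a word $\omega=j_1\cdots j_l$ in the letters $1,\ldots,2n$, write $|\omega|=l$ and $Z_\omega=Z_{j_1}\cdots Z_{j_l}$. Replacing $T$ in (\ref{A}) by $X_1Y_1-Y_1X_1$ and expanding, we find
\[
\cA=\sum_{|\omega|=m}\mu_\omega Z_\omega,\qquad m=2d,
\]
with rational coefficients $\mu_\omega$. Let $\mathcal{W}$ be the set of words of length less than $m$, including the empty word $\emptyset$. The parameter vector of the model is
\[
\ba=(\by,s,\bb),\qquad s\in\R,\qquad \bb=(b_\kappa)_{\kappa\in\mathcal{W}} .
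\]
For a family of functions $U=(U_\omega)_{\omega\in\mathcal{W}}$ of $\ba$, define another such family $PU$ by
\begin{equation}
(PU)_{j\omega}=\partial_sU_{j\omega}-Z_jU_\omega\quad(|j\omega|<m),\qquad
(PU)_\emptyset=\sum_{|j\omega|=m}\mu_{j\omega}Z_jU_\omega . \label{P}
\end{equation}
This has the form $(PU)_\kappa=\sum_\omega\mathbf{p}_{\kappa\omega}(\by)\cdot\nabla U_\omega$, where the vectors $\mathbf{p}_{\kappa\omega}(\by)\in\R^N$ are affine in $\by$. The vectors
\[
\mathbf{r}_\omega(\ba)=\sum_{\kappa\in\mathcal{W}} b_\kappa\,\mathbf{p}_{\kappa\omega}(\by)
\]
are therefore polynomials of degree at most two.

The firm has a central plant $0$, which uses every input, a plant $*$, and two plants $\omega+$ and $\omega-$ for each $\omega\in\mathcal{W}$. The inputs fall into groups, and each group is shared by the central plant with exactly one other plant. Every price is a common base price plus the deviation shown in the table. The base price is any rational number exceeding the sum of the absolute values of all coefficients in the deviations.
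\begin{center}
\begin{tabular}{c|c|c|c|c}
\ group\ \ &\ number of inputs\ \ &\ other plant\ \ &\ its deviation\ \ &\ deviation for plant $0$\\ \hline
$\omega+$ & $N$ & $\omega+$ & $\ba$ & $\mathbf{r}_\omega(\ba)$\\
$\omega-$ & $N$ & $\omega-$ & $\ba$ & $-\mathbf{r}_\omega(\ba)$\\
I & $N$ & $*$ & $\ba$ & $(0,-s,-\bb)$\\
II & $2n+1$ & $*$ & $0$ & $\by$
\end{tabular}
\end{center}
Each parameter occurs, up to sign, among the deviations of each plant, so every $\sW_h$ is injective.

To find the joint directions, write $\bt^0=(\dot\by,\dot s,\dot\bb)$. Group II requires $\dot\by=0$. Group I then requires $\bt^*=-\bt^0$, and the remaining groups require $\bt^{\omega\pm}=\pm\sum_\kappa\dot b_\kappa\mathbf{p}_{\kappa\omega}$. The components $\dot s$ and $\dot\bb$ are free. Thus the joint directions have constant dimension on all of $\R^N$, and the model is balanced. In terms of
\[
\Phi=V_0-V_*,\qquad U_\omega=V_{\omega+}-V_{\omega-},
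\]
Eqs.~(\ref{joint}) read
\begin{equation}
\partial_s\Phi=f_s,\qquad \frac{\partial\Phi}{\partial b_\kappa}+(PU)_\kappa=f_\kappa\quad(\kappa\in\mathcal{W}), \label{system}
\end{equation}
where $f_s=-\bx\cdot\partial\bw^0/\partial s$ and $f_\kappa=-\bx\cdot\partial\bw^0/\partial b_\kappa$. Let $\mathbf{e}\in\R^M$ be the unit vector of the input in group I for which the deviation of plant $0$ is $-b_\emptyset$. Adding $\theta(\ba)\mathbf{e}$ to $\bx$ adds $\theta$ to $f_\emptyset$ and leaves the other right-hand sides unchanged.

\textit{Solving the system.} Let $\bx\in\cX$, extended smoothly to $\R^N$, and let $\ba_0\in\cP$. All integrations in $s$ will start from the value of $s$ at $\ba_0$. Integrate the first equation of (\ref{system}) to obtain $\Phi$. Put $U^0_\emptyset=0$, and integrate the equations with $\kappa\ne\emptyset$, in order of increasing length, to obtain the other $U^0_\kappa$. Only the equation with $\kappa=\emptyset$ remains, and its residual
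\[
\phi=f_\emptyset-\partial\Phi/\partial b_\emptyset-(PU^0)_\emptyset
\]
is smooth. It is analytic near $\ba_0$ if $\bx$ is. For any smooth $G$, set
\[
U_\omega=U^0_\omega+\partial_s^{\,m-1-|\omega|}Z_\omega G .
\]
By (\ref{P}), the added terms cancel in $(PU)_\kappa$ for $\kappa\ne\emptyset$, and they contribute $\cA G$ to $(PU)_\emptyset$. Hence $\Phi$ and $U$ solve (\ref{system}) exactly for the function
\begin{equation}
\bx+(\cA G-\phi)\,\mathbf{e}. \label{modified}
\end{equation}
A corresponding solution of (\ref{joint}) is $V_0=\Phi$, $V_{\omega+}=U_\omega$, $V_*=V_{\omega-}=0$.

Take $G$ from Lemma 4(i). Then (\ref{modified}) has the same Taylor series as $\bx$ at $\ba_0$, and it is regularly rationalizable near $\ba_0$ by Lemma 2(ii). So $\bx$ passes every differential test. If $\bx$ is analytic near $\ba_0$, we can make (\ref{modified}) equal to $\bx$ there.

\textit{The case in which $q$ has no integer zero.} Take $G$ from Lemma 4(ii). Then (\ref{joint}) has a smooth solution near the whole closed ball, and the model is void by Lemma 2(ii).

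There is a global conclusion as well. Take the $\bx^h$ of Lemma 1. By (\ref{env}) and Taylor's theorem, the last expression in (\ref{afriat}) is at least $-C_0|\ba'-\ba|^2$ on $\cP$, for some $C_0$. Define a reallocation $\bz^h(\ba)$ with zero sum as follows. In group I and in each group $\omega\pm$, plant $0$ receives $\ba$ and the other plant receives $-\ba$. In group II, plant $0$ receives $-\by$ and plant $*$ receives $\by$. The contributions of $\mathbf{r}_\omega$ and $-\mathbf{r}_\omega$ cancel, and the table gives
\[
\bz^h(\ba)\cdot[\bw^h(\ba')-\bw^h(\ba)]=-\ba\cdot(\ba'-\ba)
\]
for every plant. Adding $2C_0\bz^h$ to $\bx^h$ and $C_0|\ba|^2$ to $V_h$ therefore raises the last expression in (\ref{afriat}) by $C_0|\ba'-\ba|^2$, which makes it nonnegative.

Next add $(\ell/2)\one$ to each $\bx^h$ and subtract $(\ell/2)\one\cdot\bw^h$ from $V_h$. That expression is unchanged, the bundles are nonnegative for large $\ell$, and their total is $\bx+\ell\one$. Thus $\bx+\ell\one\in\cR(\cP)$ for large $\ell$. The closed sets $\{\bx\in\cX:\bx+\ell\one\in\cR(\cP)\}$, $\ell=1,2,\ldots$, cover $\cX$. By Baire's theorem one of them has an interior point, and hence so does $\cR(\cP)$.

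\textit{The case in which $q$ has an integer zero.} Let $B\subset\cP$ be an open ball and let $\bx\in\cR(B)$. By Lemma 3, Eqs.~(\ref{system}) hold on $B$ in the sense of distributions, with $|U_\emptyset|\le C\|\bx\|$. The coefficients of $P$ do not depend on $s$, so eliminating $\Phi$ gives
\[
(PU')_\kappa=g_\kappa,\qquad\text{where}\quad U'=\partial_sU,\quad g_\kappa=\partial_sf_\kappa-\partial f_s/\partial b_\kappa .
\]
In particular $\partial_sU'_{j\omega}=Z_jU'_\omega+g_{j\omega}$. By induction on $|\omega|$, the difference $\partial_s^{|\omega|}U'_\omega-Z_\omega U'_\emptyset$ is a fixed linear differential expression in the $g_\kappa$ with $\kappa\ne\emptyset$. Applying $\partial_s^{m-1}$ to the equation with $\kappa=\emptyset$ shows that the same is true of $\partial_s^{m-1}g_\emptyset-\cA U'_\emptyset$. We conclude that
\[
\cA\,\partial_sU_\emptyset=\mathcal{B}\bx ,
\]
where $\mathcal{B}$ is a real linear differential operator that depends only on the model and satisfies $\mathcal{B}(\theta\mathbf{e})=\partial_s^m\theta$.

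Take the functions $\psi_\lambda(\by)$ of Lemma 4(iii) and a smooth function $\eta(s,\bb)$ of integral one, such that the products $\psi_\lambda\eta$ are supported in a compact subset of $B$. Integrating by parts and using (\ref{packet}), we obtain
\begin{equation}
\Big|\int\psi_\lambda\,\eta\;\mathcal{B}\bx\;d\ba\Big|=\Big|\int U_\emptyset\,(\cA\psi_\lambda)\,\partial_s\eta\;d\ba\Big|\le C\|\bx\|\,e^{-\delta\lambda}\qquad(\lambda\ge1). \label{hidden}
\end{equation}
The constants do not depend on $\bx$ or on the technologies. This is the restriction that comparative statics misses. It involves observable quantities only, and it requires certain weighted averages of demand to be exponentially small.

Arbitrarily small changes in $\bx$ violate it. Let $\theta_\lambda=e^{-\sqrt\lambda}\,(s^m/m!)\,\bar\psi_\lambda(\by)$. By (\ref{packet}), every derivative of $\theta_\lambda$ tends to zero uniformly on the closed unit ball as $\lambda\to\infty$, while
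\[
\int\psi_\lambda\,\eta\;\mathcal{B}(\theta_\lambda\mathbf{e})\,d\ba=e^{-\sqrt\lambda}\int|\psi_\lambda|^2d\by\ge C^{-1}\lambda^{-p}e^{-\sqrt\lambda}.
\]
For large $\lambda$ this exceeds any fixed multiple of $e^{-\delta\lambda}$. So the three functions $\bx$, $\bx+(\mathrm{Re}\,\theta_\lambda)\mathbf{e}$ and $\bx+(\mathrm{Im}\,\theta_\lambda)\mathbf{e}$ cannot all satisfy (\ref{hidden}). Hence the closed set $\cR(B)$ has no interior point.

Let $B$ run through the balls in $\cP$ with rational center and radius. By Baire's theorem, the functions outside all the sets $\cR(B)$ form a dense $G_\delta$ subset of $\cX$. By Lemma 3, each of them fails to be rationalizable on some finite subset of each such ball. Collecting these results, we arrive at

\textbf{Theorem 1.} \textit{From any nonzero polynomial $q$ with integer coefficients one can compute a model of the form (\ref{firm}), in which each input is used by two plants and the prices are polynomials of degree at most two with rational coefficients, such that the following hold.}

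(i) \textit{Every $\bx\in\cX$ passes every differential test at every point of $\cP$. Every analytic $\bx\in\cX$ is regularly rationalizable near every point.}

(ii) \textit{If $q$ has no integer zero, every $\bx\in\cX$ is regularly rationalizable near every point. Moreover, $\bx+\ell\one$ is rationalizable on all of $\cP$ for large $\ell$, and $\cR(\cP)$ has nonempty interior.}

(iii) \textit{If $q$ has an integer zero, $\cR(B)$ is closed and nowhere dense for every open ball $B\subset\cP$. For all $\bx$ in a dense $G_\delta$ subset of $\cX$, every nonempty open subset of $\cP$ contains a finite set on which no technologies rationalize $\bx$.}

We now use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form (Matiyasevich 1993). There are numbers $n$ and $d_0$ such that no algorithm decides whether an integer polynomial in $n$ variables, of degree at most $d_0$, has an integer zero. Apply the construction to the nonzero polynomials of this kind, always taking $d=2^nd_0$. The resulting models have the same plants, inputs and parameters, and differ only in their price coefficients.

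By Theorem 1, such a model is void exactly when $q$ has no integer zero. By part (i), its comparative statics is complete exactly when it is void. Since polynomials are dense in $\cX$ and $\cR(\cP)$ is closed, the polynomial functions outside $\cR(\cP)$ are dense exactly when $q$ has an integer zero. This gives

\textbf{Corollary A.} \textit{There are fixed numbers $H$, $M$, $N$ and fixed lists $I_h$ such that, for models with rational prices of degree at most two, no algorithm decides any one of the following questions: (a) whether the model is void; (b) whether its comparative statics is complete; (c) whether the polynomial demand functions that are refuted by finitely many observations in $\cP$ are dense in $\cX$.}

Here ``rational prices'' means price polynomials with rational coefficients. Question (c) shows that admitting only analytic data does not avoid the difficulty. Each analytic function is rationalizable near each point, but the dichotomy reappears as soon as the region of observation is fixed in advance.

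Nor does it help to replace algorithms by proofs. Consider a consistent, recursively axiomatized extension of the usual axioms of set theory (ZFC). If $q$ has an integer zero, this theory verifies the zero and proves, by Theorem 1, that the model is not void. If it could also prove voidness whenever voidness holds, a search through all proofs would decide question (a). Hence we have

\textbf{Corollary B.} \textit{For every consistent, recursively axiomatized extension of ZFC, some model constructed in Theorem 1 is void but cannot be proved void in that theory.}

\subsection{A Complete Method for Affine Prices}

It remains to show that quadratic terms are needed. Suppose that the prices are affine, so that the injective matrices $\sW_h$ are constant. Choose a constant basis $(\bt^h_\kappa)$, $\kappa=1,\ldots,r$, of joint directions. The associated vectors $\bc_\kappa$ are linearly independent, since $\bc$ determines every $\bt^h$. Eqs.~(\ref{joint}) become a system with constant coefficients,
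\[
\mathsf{D}V=f,\qquad \mathsf{D}_{\kappa h}=\bt^h_\kappa\cdot\nabla,\qquad f_\kappa=-\bc_\kappa\cdot\bx .
\]
We use the theorem of Ehrenpreis, Malgrange and Palamodov (see H\"ormander 1990, \S7.6). On a convex open set, such a system with smooth $f$ has a smooth solution if and only if
\begin{equation}
Qf=0\quad\text{for every row $Q$ of constant-coefficient operators with } Q\,\mathsf{D}=0. \label{compat}
\end{equation}
By Hilbert's basis theorem, finitely many rows $Q$ suffice.

A regularly rationalizable function satisfies (\ref{compat}). Differentiating the first-order conditions of the plants shows that it also satisfies
\begin{equation}
D\bx(\ba)=\sum_h\mathsf{S}_h\sW_h\quad\text{for some symmetric negative definite matrices }\mathsf{S}_h, \label{cone}
\end{equation}
namely the inverse Hessians of the technologies. Both conditions depend only on the Taylor series of $\bx$ at the point concerned. They therefore hold for any function that passes every differential test.

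Conversely, suppose that $\bx\in\cX$ satisfies (\ref{compat}) and (\ref{cone}) throughout $\cP$. The theorem just quoted and Lemma 1 give a smooth solution $(V_h,\bx^h)$ of (\ref{env}). Fix $\ba_0$, divide $\bx(\ba_0)$ into strictly positive bundles $\bx^h_0$, and take the matrices $\mathsf{S}_h$ of (\ref{cone}) at $\ba_0$. Let $\mathbf{d}^h$ be the first-order Taylor polynomial at $\ba_0$ of
\[
\bx_0^h+\mathsf{S}_h\sW_h(\ba-\ba_0)-\bx^h(\ba).
\]
The $\mathbf{d}^h$ sum to zero. The constant matrix $\sW_h^\dag D\mathbf{d}^h=\sW_h^\dag\mathsf{S}_h\sW_h+\Omega^h(\ba_0)$ is symmetric, so $\sW_h^\dag\mathbf{d}^h$ is a gradient. The bundles $\bx^h+\mathbf{d}^h$ therefore also solve (\ref{env}), with suitably modified $V_h$. At $\ba_0$ they equal $\bx^h_0$, and their comparative statics matrices $-\sW_h^\dag\mathsf{S}_h\sW_h$ are positive definite. By Lemma 2(i), $\bx$ is regularly rationalizable near $\ba_0$.

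The model is thus void exactly when both conditions hold for all $\bx\in\cX$. Since the $\bc_\kappa$ are independent, (\ref{compat}) does so exactly when $Q=0$ is the only admissible row. This means that the matrix $(\xi\cdot\bt^h_\kappa)$ has rank $r$ for some $\xi\in\R^N$. Condition (\ref{cone}) does so exactly when every $M\times N$ matrix has the stated form. For rational coefficients, both statements are sentences in the elementary theory of the real numbers, which is decidable (Tarski 1951). We have established

\textbf{Theorem 2.} \textit{Suppose that the prices of each plant are an injective affine function of the parameters. Then $\bx\in\cX$ is regularly rationalizable near every point if and only if it satisfies (\ref{compat}) and (\ref{cone}) throughout $\cP$. In particular, comparative statics is complete. If the price coefficients are rational, an algorithm decides whether the model is void.}

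\section{APPLICATIONS}

The models of Theorem 1 are large, because they must carry an arbitrary Diophantine equation. We first show that refutable content without comparative statics already occurs in a very small firm. We then transfer the undecidability to consumers with budget constraints.

\subsection{A Firm with Three Plants}

Consider three plants, $h=0,1,2$, each of which uses the same four inputs. There are three parameters, $\ba=(u,v,\tau)$. Take $n=1$ in (\ref{cr}) and drop the subscripts. Identify $\R^4$ with $\mathbb{C}^2$, so that $\bx=(x_1,x_2)$ is a pair of complex numbers and the cost of $\bx$ at prices $\bw$ is $\mathrm{Re}(\bar w_1x_1+\bar w_2x_2)$. With $\rho=e^{2\pi i/3}$ and a sufficiently large vector of base prices $\bw_0$, let
\begin{equation}
\bw^h(\ba)=\bw_0+\rho^h\,(\bar z,\zeta). \label{three}
\end{equation}
The three price vectors thus average to $\bw_0$, and their deviations are one third of a cycle apart. The plants may be thought of as three seasons, with prices recorded each season and quantities only once a year.

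Each $\sW_h$ is injective, and its range is a real hyperplane in $\mathbb{C}^2$. The ranges of $\sW_0$ and $\sW_1$ differ, since a real subspace invariant under multiplication by $\rho$ is complex and has even dimension. The joint directions therefore have dimension at most two. Now $A(\bar z,\zeta)=0$ and $\bar A(\bar z,\zeta)=(2,iz)$. For any complex number $\sigma$, the real vector fields $\bt^h\cdot\nabla=\mathrm{Re}(\bar\sigma\rho^hA)$ consequently form a joint direction, with $\bc=\sigma(1,iz/2)$. These are all the joint directions, and the model is balanced because $1+\rho+\rho^2=0$. Eqs.~(\ref{joint}) become the single complex equation
\begin{equation}
A\Phi=-x_1+\tfrac{i}{2}\bar z\,x_2,\qquad \Phi=V_0+\rho V_1+\rho^2V_2. \label{lewy}
\end{equation}
Up to a change of coordinates, this is the equation of Lewy (1957). Every complex $\Phi$ arises from real profits, namely $V_h=\frac23\mathrm{Re}(\bar\rho^h\Phi)$.

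The planes on which $u$ is constant are noncharacteristic. As in Lemma 4(i), Eq.~(\ref{lewy}) can therefore be solved near any point, exactly if $\bx$ is analytic, and otherwise with an error vanishing to infinite order at that point. The error can be absorbed into $x_1$, and Lemma 2(ii) then applies.

On the other hand, take $\psi_\lambda=\chi e^{\lambda\varphi}$, moved into a given ball $B$ by (\ref{group}). Since $A\varphi=0$, the estimates (\ref{packet}) hold with $A$ in place of $\cA$. For $\bx\in\cR(B)$, Lemma 3 and an integration by parts give
\[
\Big|\int\psi_\lambda\,\big(x_1-\tfrac{i}{2}\bar z\,x_2\big)\,d\ba\Big|\le C\|\bx\|\,e^{-\delta\lambda}.
\]
Adding $e^{-\sqrt\lambda}\bar\psi_\lambda$ to $x_1$ violates this inequality for large $\lambda$. So $\cR(B)$ has no interior point, and Baire's theorem and Lemma 3 yield

\textbf{Property (i)} \textit{For the firm with prices (\ref{three}), every $\bx\in\cX$ passes every differential test at every point, and every analytic $\bx\in\cX$ is regularly rationalizable near every point. Yet every $\bx$ in a dense $G_\delta$ subset of $\cX$ is refuted by finitely many observations in each nonempty open subset of $\cP$.}

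\subsection{Utility Maximization}

Take the model constructed from $q$ in Theorem 1, and replace each plant by a consumer with unit income. Consumer $h$ buys a numeraire good at price one and the goods $j\in I_h$ at prices $\exp w^h_j(\ba)$. Write $\mathbf{p}^h(\ba)$ for this full price vector. Utility functions are nonnegative, homogeneous of degree one, and not identically zero. Let $x^h_j$ now denote the expenditure of consumer $h$ on good $j$, and suppose that only the totals $\bx=\sum_h\bx^h$ are observed. We consider the open set $\cX_1$ of functions in $\cX$ with $\one\cdot\bx<1$.

The bundle that consumer $h$ buys at $\ba$ costs
\[
\Gamma_h(\ba,\ba')=1+\sum_{j\in I_h}x^h_j(\ba)\big[e^{w^h_j(\ba')-w^h_j(\ba)}-1\big]
\]
at the prices of $\ba'$. Let $V_h$ be the logarithm of maximized utility. Rescaling the bundle to meet the new budget shows that
\begin{equation}
V_h(\ba')-V_h(\ba)+\log\Gamma_h(\ba,\ba')\ge0. \label{homothetic}
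\end{equation}
On a ball where $\bx$ is generated by such consumers, it follows that $V_h$ is Lipschitz with a constant depending only on the prices, and that (\ref{env}) holds almost everywhere. If $q$ has an integer zero, the derivation of (\ref{hidden}) therefore applies, with a constant in place of $C\|\bx\|$. The functions satisfying these inequalities for all $\lambda$ form a closed set, and the perturbations $\theta_\lambda$ show that it has no interior point. Baire's theorem applies as before.

If $q$ has no integer zero, then for any $\bx\in\cX_1$ the system (\ref{afriat}) is solvable on a neighborhood $B$ of any given point. Since $\one\cdot\bx^h<1$, we may read $\bx^h$ as a vector of expenditures, with the remaining income spent on the numeraire. Jensen's inequality gives $\log\Gamma_h\ge\bx^h(\ba)\cdot[\bw^h(\ba')-\bw^h(\ba)]$, so (\ref{homothetic}) holds. Consider the utility function
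\[
\bz\mapsto\inf_{\ba'\in B}e^{V_h(\ba')}\,\mathbf{p}^h(\ba')\cdot\bz ,
\]
which is concave, increasing and homogeneous of degree one. It is at most $e^{V_h(\ba)}$ on the budget set at $\ba$, and by (\ref{homothetic}) it attains this value at the proposed bundle. We thus have

\textbf{Property (ii)} \textit{If $q$ has no integer zero, every $\bx\in\cX_1$ is, near every point, the aggregate expenditure of these consumers for some concave utility functions homogeneous of degree one. If $q$ has an integer zero, the functions in a dense $G_\delta$ subset of $\cX_1$ are generated on no nonempty open set by utility functions homogeneous of degree one. No algorithm decides from the prices which case obtains.}

\section{Concluding Remarks}

For multiplant firms observed through their total purchases, with prices that have injective Jacobians, the reach of comparative statics changes abruptly between degrees one and two. With affine prices, finitely many differential conditions give the full local content of regular profit maximization. With quadratic prices, a model can be refuted by generic data in every open set while having no comparative statics at all, and no algorithm can recognize when this happens. In particular, a proof that every analytic function is locally rationalizable does not show that a model is locally untestable.

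The negative results depend on two features of the setting: individual decisions are unobserved, and the agents face different prices. They say nothing about market demand at common prices. They also do not prevent a complete analysis of any particular model, and they make no claim about the statistical power of tests based on (\ref{hidden}). What they rule out is a single method that determines the local testability of every model in the class.

\bigskip

\textbf{Adler, Andrew.} ``Some Recursively Unsolvable Problems in Analysis.'' \textit{Proceedings of the American Mathematical Society}, 1969, 22, pp. 523-26.

\textbf{Afriat, Sydney N.} ``The Construction of Utility Functions from Expenditure Data.'' \textit{International Economic Review}, 1967, 8(1), pp. 67-77.

\textbf{Brown, Donald J. and Matzkin, Rosa L.} ``Testable Restrictions on the Equilibrium Manifold.'' \textit{Econometrica}, 1996, 64(6), pp. 1249-62.

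\textbf{Chiappori, Pierre-Andr\'e and Ekeland, Ivar.} ``Aggregation and Market Demand: An Exterior Differential Calculus Viewpoint.'' \textit{Econometrica}, 1999, 67(6), pp. 1435-57.

\textbf{Corwin, Lawrence and Rothschild, Linda P.} ``Necessary Conditions for Local Solvability of Homogeneous Left Invariant Differential Operators on Nilpotent Lie Groups.'' \textit{Acta Mathematica}, 1981, 147, pp. 265-88.

\textbf{Denef, Jan and Lipshitz, Leonard.} ``Power Series Solutions of Algebraic Differential Equations.'' \textit{Mathematische Annalen}, 1984, 267, pp. 213-38.

\textbf{Ekeland, Ivar and Djitt\'e, Ngalla.} ``An Inverse Problem in the Economic Theory of Demand.'' \textit{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 2006, 23, pp. 269-81.

\textbf{Epstein, Larry G.} ``Generalized Duality and Integrability.'' \textit{Econometrica}, 1981, 49(3), pp. 655-78.

\textbf{Folland, Gerald B. and Stein, Elias M.} ``Estimates for the $\bar\partial_b$ Complex and Analysis on the Heisenberg Group.'' \textit{Communications on Pure and Applied Mathematics}, 1974, 27, pp. 429-522.

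\textbf{Hanoch, Giora and Rothschild, Michael.} ``Testing the Assumptions of Production Theory: A Nonparametric Approach.'' \textit{Journal of Political Economy}, 1972, 80(2), pp. 256-75.

\textbf{Hatta, Tatsuo.} ``Structure of the Correspondence Principle at an Extremum Point.'' \textit{Review of Economic Studies}, 1980, 47(5), pp. 987-97.

\textbf{H\"ormander, Lars.} ``Differential Equations without Solutions.'' \textit{Mathematische Annalen}, 1960, 140, pp. 169-73.

\textbf{H\"ormander, Lars.} \textit{An Introduction to Complex Analysis in Several Variables}, 3rd Ed. Amsterdam: North-Holland, 1990.

\textbf{Hurwicz, Leonid and Uzawa, Hirofumi.} ``On the Integrability of Demand Functions,'' in J. S. Chipman et al., eds., \textit{Preferences, Utility, and Demand}. New York: Harcourt Brace Jovanovich, 1971.

\textbf{Kieu, Tien D.} ``Quantum Algorithm for Hilbert's Tenth Problem.'' \textit{International Journal of Theoretical Physics}, 2003, 42, pp. 1461-78.

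\textbf{Lewy, Hans.} ``An Example of a Smooth Linear Partial Differential Equation without Solution.'' \textit{Annals of Mathematics}, 1957, 66(1), pp. 155-58.

\textbf{Matiyasevich, Yuri V.} \textit{Hilbert's Tenth Problem}. Cambridge: MIT Press, 1993.

\textbf{M\"uller, Detlef and Ricci, Fulvio.} ``Analysis of Second Order Differential Operators on Heisenberg Groups II.'' \textit{Journal of Functional Analysis}, 1992, 108, pp. 296-346.

\textbf{Partovi, M. Hossein and Caputo, Michael R.} ``A Complete Method of Comparative Statics for Optimization Problems (Unabbreviated Version).'' arXiv:1310.7265, 2013.

\textbf{Samuelson, Paul A.} \textit{Foundations of Economic Analysis}. Cambridge: Harvard University Press, 1947.

\textbf{Silberberg, Eugene.} ``A Revision of Comparative Statics Methodology in Economics, or, How to Do Comparative Statics on the Back of an Envelope.'' \textit{Journal of Economic Theory}, 1974, 7(2), pp. 159-72.

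\textbf{Tarski, Alfred.} \textit{A Decision Method for Elementary Algebra and Geometry}, 2nd Ed. Berkeley: University of California Press, 1951.

\end{document}
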